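# The limit of power for tests that combine depth-based Q statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2024) proposed to gain power in homogeneity testing by combining several Liu–Singh $Q$ statistics, and studied the sum and the product of two of them. We ask how much any combination can achieve. Let the data form $k$ blocks of size $n$, either separate samples or pieces of two samples, and let $\delta$ be the largest $L^2$ distance between their population rank functions.

Under a regularity condition, a test based on triangles of $Q$ statistics has type II error $O((\sqrt n\,\delta)^{-(k-2)})$. For $k\ge3$ and $\delta>0$ it is therefore consistent, even when every population $Q$ index equals $1/2$. We verify the condition for the Mahalanobis, spatial and $L^2$ depths in dimension $d\ge2$, for densities bounded above and below on a ball.

For the Mahalanobis, $L^2$ and Oja depths with $d\ge2$, we construct a regular family, supported on line segments, on which no function of the $Q$ statistics has a better rate. For $k=2$ this gives a fixed alternative against which every such test of level $\alpha$ has power at most $\alpha+\varepsilon$ for all large $n$.

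We also show that four $Q$ statistics of the Oja depth give an affine invariant two-sample permutation test that is consistent against all pairs of distinct absolutely continuous distributions with finite means.

## 1 Introduction

Data depth allows multivariate samples to be compared through ranks. A depth $D(x;F)$ on $\mathbb R^d$ defines the rank function and the quality index of Liu and Singh (1993):
$$R_F(x)=F\{y:D(y;F)\le D(x;F)\},\qquad Q(F,G)=\int R_F\,dG .$$
Substituting empirical distributions gives the $Q$ statistic, a multivariate counterpart of the Mann–Whitney statistic. Its asymptotic theory was developed by Zuo and He (2006), Gnettner et al. (2024) and Gao et al. (2024).

A single $Q$ statistic misses many alternatives, so recent tests use both orders of the two samples. Examples are the maximum statistic (Shi et al., 2023), the minimum, sum and product statistics (Chen et al., 2023, 2024), the joint regions of Gnettner et al. (2024), and the ellipse statistic (Shen et al., 2025). Chen et al. (2024) introduce general combinations $\mathcal G(Q_1,\dots,Q_L)$, single out the monotone "same-attraction" functions, and ask for the most powerful combination. They calibrate their tests by permuting blocks of observations, and they leave the multi-sample problem open.

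The consistency results we know for these tests require some population index to differ from $1/2$. For classical rank tests, the remaining alternatives are usually regarded as a blind spot (see, for example, Grendár, 2026). Wider consistency has been obtained by comparing entire depth functions (Guha Niyogi and Dhar, 2026), or by using distances instead of ranks (Székely and Rizzo, 2013).

We show that the blind spot depends on the number of blocks. With two blocks, no combining function removes it. With three, consider the contrast
$$Q_{12}+Q_{23}-Q_{13}-\tfrac12 ,$$
where $Q_{ij}$ is the $Q$ statistic of blocks $i$ and $j$. Under regularity it has order $1/n$ under the null hypothesis. When the first two rank functions differ, it fluctuates on a scale of at least $n^{-1/2}$, whatever its mean may be. This change of scale is enough for consistency. Each further block gains one more factor $(\sqrt n\,\delta)^{-1}$ in the type II error, and our lower bound shows that no more can be gained in general.

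Several ingredients come from earlier work. The cyclic sum of three Mann–Whitney statistics was studied as a measure of intransitivity by Brown and Hettmansperger (2002). Its degeneracy under the null hypothesis is known; see Even-Zohar et al. (2020, Example 7). Our sample splitting resembles that of Shekhar et al. (2022). Koshevoy (2003) used lift zonoids to recover a distribution from the values of its Oja depth, whereas we use only the ranks. The Fourier estimate in Lemma 2 adapts the word-rearrangement method of Diaconis and Hough (2015). Appendix C uses a stability argument of Feldman and Vondrák (2018) and Bousquet et al. (2020).

Section 2 defines the statistics and states the results. Section 3 discusses their limitations. All proofs are in the Appendix.

## 2 Contrasts of Q statistics

We observe $k\ge2$ independent blocks. Block $i$ consists of $n$ independent observations from $F_i$ and has empirical distribution $\hat F_i$. Write $\hat R_i=R_{\hat F_i}$ and $Q_{ij}=Q(\hat F_i,\hat F_j)$. The null hypothesis is $F_1=\dots=F_k$. A two-sample problem takes this form once the samples are cut into blocks.

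### 2.1 Definitions and properties

**Definition 1 ($Q$-test).** A *$Q$-test* is a possibly randomized test that depends only on the following quantities:

1. the $Q$ statistics between blocks or unions of blocks;
2. the same statistics recomputed after each of $\mathcal C$ independent uniform permutations of the $kn$ observations, where $0\le\mathcal C\le e^{\sqrt n}$.

The test does not see the permutations themselves. No monotonicity or continuity is required of it.

This class contains every same-attraction test based on these statistics. It also contains the block permutation tests of Chen et al. (2024) with $k$ blocks.

Call $F$ *tie-free* if $D(X;F)$ has a continuous distribution for $X\sim F$. In that case $R_F(X)$ is uniform on $[0,1]$. We use four depths, each a strictly decreasing function of an outlyingness $O$. Below, $X,X_1,\dots,X_d$ are independent with distribution $F$ and covariance $\Sigma_F$.

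| Depth | $O(x;F)$ | $D(x;F)$ |
|---|---|---|
| Mahalanobis | $\lVert\Sigma_F^{-1/2}(x-EX)\rVert$ | $1/(1+O^2)$ |
| Spatial | $\lVert E[(x-X)/\lVert x-X\rVert]\rVert$ | $1-O$ |
| $L^2$ | $E\lVert x-X\rVert$ | $1/(1+O)$ |
| Oja | $E\,\mathrm{vol}\,\mathrm{conv}(x,X_1,\dots,X_d)$ | $1/(1+O)$ |

See Oja (1983) and Zuo and Serfling (2000) for the last two. We put $0/0=0$, and the Mahalanobis depth may be defined arbitrarily when $\Sigma_F$ is singular. An invertible affine map multiplies the Oja outlyingness by a constant, so its $Q$ statistics are affine invariant.

Ranks discard the numerical values of the depth. For two of these depths nothing is lost.

**Proposition 1.** *Let $D$ be the $L^2$ or Oja depth. Let $F$ and $G$ be tie-free with finite means, and suppose that neither is concentrated on a hyperplane. If $R_F=R_G$ almost everywhere with respect to $F+G$, then $F=G$.*

The proof is in Appendix A. Our tests use the following two contrasts.

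**Example 1 (Split sum statistic).** For tie-free distributions, the population version of the sum statistic is
$$1-Q(F,G)-Q(G,F)=\int(R_F-R_G)\,d(F-G).$$
Let blocks 1 and 3 come from $F$, and blocks 2 and 4 from $G$. Estimating the integrand and the measure from different blocks gives
$$T=Q_{13}-Q_{14}-Q_{23}+Q_{24}=\int(\hat R_1-\hat R_2)\,d(\hat F_3-\hat F_4).\tag{1}$$

**Example 2 (Triangle statistic).** For distinct $i,j,l$, put
$$T_{ijl}=Q_{ij}+Q_{jl}-Q_{il}-\tfrac12=Q_{ij}-\tfrac12+\int(\hat R_j-\hat R_i)\,d\hat F_l .\tag{2}$$
Block $l$ enters only through an average. No derivative of the depth is therefore needed to study $T_{ijl}$ under an alternative.

We reject for large absolute values of these contrasts, so the resulting statistics are not same-attraction functions.

### 2.2 Permutation algorithm

Suppose that we have two samples of size $2n$, from $F$ and $G$, and a level $\alpha\in(0,1)$.

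**Algorithm 1.**

1. Halve each sample and compute $T$ from (1).
2. Fix $\mathcal C\ge1/\alpha$. Recompute (1) after each of $\mathcal C$ independent uniform permutations of the $4n$ observations, obtaining $T_1^*,\dots,T^*_{\mathcal C}$.
3. Reject if $(1+\#\{r:|T^*_r|\ge|T|\})/(\mathcal C+1)\le\alpha$.

**Assumption 1 (at a distribution $H$).** $H$ is tie-free, and $\sup_x|D(x;\hat H)-D(x;H)|\to0$ in probability, where $\hat H$ is the empirical distribution of $n$ independent observations from $H$.

**Theorem 1.** *Algorithm 1 has level at most $\alpha$ for every $n$ and every depth. Its power tends to one in each of the following cases.*

*(i) Assumption 1 holds at $F$, $G$ and $(F+G)/2$, and $R_F\ne R_G$ on a set of positive $(F+G)$-measure.*

*(ii) $D$ is the $L^2$ or Oja depth, and $F\neq G$ are absolutely continuous with finite means.*

The proof is in Appendix E.

### 2.3 The optimal type II error

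Rates require a quantitative condition. Let $\mathcal F$ be a family of tie-free distributions, and write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

**Assumption 2.** There are a probability measure $\mu$ and a constant $\Lambda\ge1$ such that, for all $F\in\mathcal F$ and all $n$,

- (a) $F$ has a density with $\Lambda^{-1}\le dF/d\mu\le\Lambda$;
- (b) $E\|R_{\hat F}-R_F\|_\mu^k\le\Lambda n^{-k/2}$;
- (c) $E|Q(\hat F,F)+Q(F,\hat F)-1|\le\Lambda/n$.

**Remark 1.** Condition (c) is a one-sample form of the statement that the normalized sum statistic is bounded under the null hypothesis. Appendix C verifies Assumption 2 for the family of all densities on the unit ball that lie between two fixed positive constants. It does so for the Mahalanobis depth with $d\ge1$, and for the spatial and $L^2$ depths with $d\ge2$.

For $t\ge1$, the *triangle test* rejects when
$$\max_{i\ne j}|Q_{ij}-\tfrac12|>\frac t{\sqrt n}\qquad\text{or}\qquad\max_{i,j,l}|T_{ijl}|>\frac tn .\tag{3}$$
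Put $\delta=\max_{i,j}\|R_{F_i}-R_{F_j}\|_\mu$.

**Theorem 2.** *Let $k\ge3$, let Assumption 2 hold, and let $F_1,\dots,F_k\in\mathcal F$. There is a constant $C=C(k,\Lambda)$ such that, for all $n$ and $t\ge1$, the triangle test has level at most $C/t$. If $\delta>0$, then*
$$P(\text{accept})\le C\Big(\frac t{\sqrt n\,\delta}\Big)^{k-2}.$$

The choice $t=C/\alpha$ gives level $\alpha$. If $\Lambda$ is unknown, any choice with $t\to\infty$ and $t=o(\sqrt n)$ makes both errors vanish. The next result shows that no combination of $Q$ statistics improves the exponent.

**Theorem 3.** *Let $D$ be the Mahalanobis depth with $d\ge1$, or the $L^2$ or Oja depth with $d\ge2$. Fix $k\ge2$ and $\varepsilon>0$. There are constants $b,n_0>0$ and a family $\{G_\tau:0\le\tau\le\frac12\}$, supported on finitely many line segments, with the following properties.*

*(i) The family satisfies Assumptions 1 and 2 with $\mu=G_0$, and $\|R_{G_\tau}-R_{G_0}\|_\mu=b\tau$.*

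*(ii) Let $n\ge n_0$ and $\tau>0$. Consider a $Q$-test that rejects with probability at most $\alpha$ when all blocks come from $G_0$. If some but not all blocks come from $G_\tau$, and the others from $G_0$, then*
$$P(\text{accept})\ge c_k\,(1-\alpha-\varepsilon)\min\{1,(\tau\sqrt n)^{-(k-2)}\}.$$
*Here $c_k>0$ depends only on $k$, and $c_2=1$.*

Theorems 2 and 3 are proved in Appendices F and G, using the lemmas of Appendix D.

**Remark 2.** Fix $\alpha$ and $\varepsilon<1-\alpha$. On this family, for $n\ge n_0$ and $0<\delta\le b/2$, the minimax type II error of level-$\alpha$ $Q$-tests at separation $\delta$ has exact order
$$\min\{1,(\sqrt n\,\delta)^{-(k-2)}\}.$$
For $k=2$, every function of the two $Q$ statistics has power at most $\alpha+\varepsilon$ against the fixed pair $(G_0,G_{1/2})$. For any fixed $k$, the error cannot decay faster than polynomially in $n$.

**Remark 3.** Let $d=1$ and replace $D(x;F)$ by a fixed strictly increasing function of $x$. The $Q_{ij}$ are then the ordinary Mann–Whitney statistics. For $k=3$ and any fixed $t\ge1$, test (3) is distribution-free, and it is consistent against *every* triple of continuous distributions that are not all equal. See Appendix H.

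## 3 Conclusions and Limitations

The number of blocks sets the worst-case power of tests built from $Q$ statistics. On the families of Theorem 3, no choice of combining function makes a two-block test consistent. Three blocks suffice, and $k$ blocks give the error exponent $k-2$. For the $L^2$ and Oja depths, halving both samples detects every difference between absolutely continuous distributions with finite means.

We have treated equal block sizes and fixed $k$ and $d$, and we report no simulations. The least favourable distributions have bounded densities when $d=1$, but are singular when $d\ge2$. We do not prove the lower bound for fixed smooth multivariate densities, or for the spatial, projection and halfspace depths. Our results concern the worst case, so they do not rank the triangle test against the sum or product test at a particular location or scale alternative. We also leave open whether a same-attraction function can attain the bound of Theorem 2 in the same generality.

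## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$. We write $|\cdot|$ for the Euclidean and Frobenius norms.

### A Proof of Proposition 1

Let $X\sim F$ and $Y\sim G$. We have $R_F=L\circ D(\cdot;F)$, where $L$ is the continuous distribution function of $D(X;F)$. For all but countably many $u$, the equation $L(s)=u$ has exactly one solution. Both $R_F(X)$ and $R_F(Y)=R_G(Y)$ are uniform, so $D(X;F)$ and $D(Y;F)$ have the same distribution. The same holds with $F$ and $G$ exchanged. Hence
$$\int O(x;F)\,d(F-G)=0=\int O(x;G)\,d(F-G).\tag{4}$$

For the $L^2$ depth, (4) gives $2E|X-Y|-E|X-X'|-E|Y-Y'|=0$, where primes denote independent copies. This is the energy distance, which vanishes only if $F=G$ (Székely and Rizzo, 2013).

For the Oja depth, consider the lift zonoid
$$Z_F=\{E[f(X)(1,X)]:0\le f\le1\}\subset\mathbb R^{d+1}.$$
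It is a convex body with interior points, and it determines $F$ (Koshevoy and Mosler, 1998). We use two facts from Schneider (2014, Sections 5.3 and 7.2).

- For independent $X_i\sim H_i$, the mixed volume $V(Z_{H_0},\dots,Z_{H_d})$ equals $E\,\mathrm{vol}\,\mathrm{conv}(X_0,\dots,X_d)/(d+1)$.
- For full-dimensional convex bodies, $V(A,B,\dots,B)^{d+1}\ge\mathrm{vol}(A)\,\mathrm{vol}(B)^d$, with equality only if $A$ and $B$ are homothetic.

By (4) and the first fact,
$$V(Z_G,Z_F,\dots,Z_F)=\mathrm{vol}(Z_F),\qquad V(Z_F,Z_G,\dots,Z_G)=\mathrm{vol}(Z_G).$$
The second fact gives $\mathrm{vol}(Z_F)\ge\mathrm{vol}(Z_G)$ and the reverse inequality. Equality holds, so the two bodies are translates. In each of them the origin is the only point with least first coordinate. Thus $Z_F=Z_G$, and $F=G$. ∎

### B Verification of Assumption 1

Let $D$ be the $L^2$ or Oja depth. Let $H$ have a finite mean and not be concentrated on a hyperplane. Then $O(\cdot;H)$ is finite and convex, and tends to infinity at infinity. For the Oja depth this holds because the integrand has the form $|a^\top x+a_0|$, with integrable coefficients and $E|a^\top x|>0$ for $x\ne0$.

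The strong law for $U$-statistics gives $O(x;\hat H)\to O(x;H)$ on a countable dense set, almost surely. By convexity the convergence is locally uniform. If $O(\cdot;H)>s>O(0;H)$ on a sphere centred at the origin, the same eventually holds for $\hat H$. Both functions then exceed $s$ outside the sphere. As $s$ is arbitrary, the depths converge uniformly. This argument also covers the Mahalanobis depth when $H$ has a finite nonsingular covariance.

Now let $H$ be absolutely continuous. The level sets of a convex function above its minimum are Lebesgue null, and so is the boundary of its minimizing set. If $O(\cdot;H)$ is constant on an open ball, then almost every integrand is affine on that ball. This is impossible for the $L^2$ depth when $d\ge2$. For the Oja depth, which equals the $L^2$ depth when $d=1$, it forces the hyperplane through $X_1,\dots,X_d$ to miss the ball almost surely. The ball then has $H$-measure zero. Thus $H$ is tie-free. ∎

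### C Verification of Assumption 2

Let $K$ be the unit ball and $\mu$ the uniform distribution on $K$. Take $\mathcal F$ and $D$ as in Remark 1, so that (a) holds. The eigenvalues of $\Sigma_F$ are at least $2c_1>0$, uniformly over $\mathcal F$. Call a sample *good* if the eigenvalues of its covariance are at least $c_1$. By Hoeffding's inequality this fails with probability at most $Ce^{-cn}$.

Write $O=O(\cdot;F)$ and $\hat O=O(\cdot;\hat F)$. We first establish three facts.

1. If $H=F$, or $H$ is the empirical distribution of a good sample, then $O(Y;H)$ has a density bounded by $C$ for $Y\sim F$.
2. If two good samples differ in one point, their outlyingness functions differ by at most $C/n$ on $K$.
3. $E[\mathbf 1_{\rm good}\sup_K|\hat O-O|^k]\le Cn^{-k/2}$.

For the Mahalanobis depth, facts 2 and 3 hold because $O$ is Lipschitz in the mean and covariance on the relevant set. For the other two depths, $\hat O$ is an average, or the norm of an average, of bounded functions from a semialgebraic class. This gives fact 2. Such a class is VC-subgraph, so fact 3 follows from van der Vaart and Wellner (1996, Theorem 2.14.1).

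For fact 1, put $\Phi(x)=\int|x-y|\,dH(y)$. Along a line $\ell$, the second derivative of $|x-y|$ is at least $\mathrm{dist}(y,\ell)^2/8$ for $x,y\in K$. If $d\ge2$, the $H$-mean of this bound is at least $c_1/8$. Thus $\Phi$ is strongly convex on $K$.

It follows that $|\nabla\Phi(x)-\nabla\Phi(x')|\ge c|x-x'|$. Hence $\nabla\Phi(Y)$ has a bounded density on the unit ball, and its norm has a bounded density. This proves fact 1 for the spatial depth.

For the Mahalanobis and $L^2$ depths, let $V(s)$ be the volume of $\{x\in K:O(x;H)\le\min_KO(\cdot;H)+s\}$. It is at most $C\min(s^d,1)$ and $C\min(s^{d/2},1)$, respectively, so $V(s)\le Cs$. By convexity $V(s)/s^d$ is nonincreasing. For $s'<s$ we get
$$V(s)-V(s')\le V(s)\{1-(s'/s)^d\}\le Cd\,(s-s'),$$
which proves fact 1.

Condition (b) now follows from facts 1 and 3 and the Dvoretzky–Kiefer–Wolfowitz inequality. Indeed, $\sup_K|R_{\hat F}-R_F|$ is at most $C\sup_K|\hat O-O|$ plus the Kolmogorov distance between the empirical and true distributions of $O(X)$.

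For (c), write $S=(X_1,\dots,X_n)$. For good $S$ and $x\in K$, define
$$g(x;S)=F\{y:\hat O(y)\le\hat O(x)\}-F\{y:O(y)\le O(x)\},$$
and put $g=0$ for other $S$. For good $S$, the quantity inside the absolute value in (c) is $n^{-1}\sum_ag(X_a;S)$. Let $S^a$ be $S$ with $X_a$ replaced by an independent copy. Facts 1–3 give
$$\int g(x;S)\,dF(x)=0,\qquad E\sup_xg(x;S)^2\le\frac Cn,\qquad E\sup_x|g(x;S)-g(x;S^a)|^2\le\frac C{n^2}.$$

Put $g_a=E[g(X_a;S^a)\mid S]$, and let $E_a$ denote integration over $X_a$. Then $E_ag_a=0$. Moreover $g_a-g(X_a;S)$ and $g_a-E_bg_a$, for $b\ne a$, have second moments at most $C/n^2$. For $a\ne b$,
$$E[g_ag_b]=E[(g_a-E_bg_a)(g_b-E_ag_b)]\le C/n^2 .$$
Since $Eg_a^2\le C/n$, we obtain $E(n^{-1}\sum_ag_a)^2\le C/n^2$. Condition (c) follows. ∎

### D Proof of Lemmas

**Lemma 1.** *Let $\bar W$ be the mean of $n$ independent, identically distributed variables in $[-2,2]$ with standard deviation $\sigma>0$. For every interval $I$ of length $2s$,*
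$$P(\bar W\in I)\le(s\sqrt n+C/\sqrt n)/\sigma .$$

*Proof.* The third absolute central moment is at most $4\sigma^2$. Apply the Berry–Esseen theorem at the endpoints of $I$. ∎

The other two lemmas concern $k$ independent samples $(u_{ia})$ on $[0,1]$, of sizes $m=(m_1,\dots,m_k)$. In them, $c$ and $C$ depend only on $k$. The *Mann–Whitney matrix* is
$$M_{ij}=\sum_{a,b}\operatorname{sign}(u_{jb}-u_{ia}).$$
Let $\Pi=I-\mathbf 1\mathbf 1^\top/k$ and $x\wedge y=xy^\top-yx^\top$. On antisymmetric matrices define the norm
$$\|M\|_n^2=n^{-3}|M\mathbf 1|^2+n^{-2}|\Pi M\Pi|^2 .$$
Its two terms reflect the two scales of $M$ under the null hypothesis. It satisfies
$$\|M\|_n\le C|M|/n,\qquad\|\mathbf 1\wedge y\|_n\le C|y|n^{-3/2}.\tag{5}$$

Suppose that sample $i$ has density $1+\tau_i\cos2\pi u$, with $0\le\tau_i\le\frac12$. Put
$$A_i=\sum_a(2u_{ia}-1),\qquad B_i=\frac1\pi\sum_a\sin2\pi u_{ia}.$$
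All the densities are symmetric about $1/2$, so $A$, $B$ and $M$ are centred. Also
$$E\operatorname{sign}(u-u_{ia})=2u-1+\tau_i\pi^{-1}\sin2\pi u .$$
The Hoeffding decomposition is therefore
$$M=m\wedge A+(\tau_im_i)_{i\le k}\wedge B+W,\tag{6}$$
where $W_{ii}=0$, and for $i\neq j$ the entry $W_{ij}$ is a sum of $m_im_j$ orthogonal terms. Each term depends on one pair $(u_{ia},u_{jb})$ and has second moment at most one.

The next lemma says that a small shift of $M$ cannot be detected, even from its exact integer value.

**Lemma 2.** *Let all $\tau_i=0$, and let $|m-n'\mathbf 1|\le\sqrt n$ for some $n'\in[n/2,n]$. Put $q=\binom k2$ and $\theta=4/(q+4)$. For $n\ge n_0(k)$ and every antisymmetric $y$ with even integer entries,*
$$d_{\rm TV}(M,M+y)\le C\|y\|_n^{\theta}.$$

*Proof.* Reading the sample labels in increasing order of the observations gives a uniformly random word with letter counts $m$ and length $N=\sum_i m_i\asymp n$. Let $U_{ij}=(M_{ij}+m_im_j)/2$ count the pairs in which letter $i$ precedes letter $j$. For antisymmetric $\xi$ with entries in $[-\pi,\pi]$, put
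$$\xi\cdot U=\sum_{i<j}\xi_{ij}U_{ij},\qquad\varphi(\xi)=Ee^{\mathrm i\,\xi\cdot U},\qquad v_\ell(\xi)=\ell^3|\xi\mathbf 1|^2+\ell^2|\Pi\xi\Pi|^2 .$$

*Step 1: Rearrangement.* The word is a sequence of independent uniform letters conditioned on its counts. By Stirling's formula, the conditioning event has probability at least $cN^{-(k-1)/2}$. Given the first half of the word, it has probability at most $CN^{-(k-1)/2}$. So the law of the first half is at most $C$ times the law of independent uniform letters.

In the first half, choose $\lfloor N/(4\ell)\rfloor$ disjoint pairs of adjacent strings of length $\ell$. Exchanging the two strings of a pair preserves the law of the word. If their count vectors are $a$ and $a'$, the exchange changes $\xi\cdot U$ by $-a^\top\xi a'$, whatever is done to the other pairs. Averaging over all choices of exchanges gives
$$|\varphi(\xi)|\le C\,\big(E|\cos(Z/2)|\big)^{\lfloor N/(4\ell)\rfloor},\qquad Z=a^\top\xi a',\tag{7}$$
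where $a,a'$ are now independent uniform multinomial vectors with $\ell$ trials.

*Step 2: Decay.* Let $a_0,a_0'$ be the centred count vectors. They have covariance $(\ell/k)\Pi$, and $E|a_0|^4\le C\ell^2$. We have
$$Z=(\ell/k)(a_0-a_0')^\top\xi\mathbf 1+a_0^\top\Pi\xi\Pi a_0' .$$
Hence $EZ^2\asymp v_\ell$ and $EZ^4\le Cv_\ell^2$. There is thus a constant $c_0>0$ such that
$$E|\cos(Z/2)|\le\{(1+E\cos Z)/2\}^{1/2}\le1-cv_\ell\qquad\text{whenever }v_\ell\le c_0 .$$
We claim that
$$|\varphi(\xi)|\le C\exp\{-c\,v_n(\xi)^{1/3}\}.\tag{8}$$
There are three cases.

- If $v_n\le c_0$, the bound is trivial.
- If $v_1\le c_0<v_n$, take the largest $\ell$ with $v_\ell\le c_0$. Then $v_\ell\ge v_{\ell+1}/8>c_0/8$ and $v_n\le c_0(n/\ell)^3$. So (7) gives (8).
- If $v_1>c_0$, some $|\xi_{ij}|$ lies in $[c,\pi]$. For $\ell=1$, $Z$ equals $\xi_{ij}$ with probability at least $k^{-2}$, so (7) is at most $Ce^{-cn}$. Since $v_n\le Cn^3$, this gives (8).

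*Step 3: Total variation.* The quadratic form $v_n$ has $k-1$ eigenvalues of order $n^3$ and $\binom{k-1}2$ of order $n^2$. Put $\kappa=\frac32(k-1)+\binom{k-1}2$, and let $p$ be the mass function of $M$. We have $|\xi\cdot y|\le v_n(\xi)^{1/2}\|y\|_n$. Parseval's identity and (8) give
$$\sum_x\{p(x)-p(x-y)\}^2\le C\|y\|_n^2\int_{\mathbb R^q}v_ne^{-cv_n^{1/3}}d\xi\le C\|y\|_n^2\,n^{-\kappa}.$$
By (5) and (6), $E\|M\|_n^2\le C$. For $r\ge1$, the ball $\{\|x\|_n\le2r\}$ contains at most $Cr^qn^\kappa$ integer matrices. Suppose that $0<\|y\|_n\le1$, the other cases being trivial. Using the Cauchy–Schwarz inequality inside the ball and Chebyshev's inequality outside it,
$$d_{\rm TV}(M,M+y)\le Cr^{q/2}\|y\|_n+Cr^{-2}.$$
Take $r=\|y\|_n^{-2/(q+4)}$. ∎

The last lemma bounds from below the probability that the alternative leaves only a small trace in $M$.

**Lemma 3.** *Let $0<\eta\le\frac12$, $n\ge n_0(k,\eta)$ and $|m-\eta n\mathbf 1|\le\sqrt n$. Let $\tau_i=\tau\chi_i$, where $0\le\tau\le\frac12$ and $\chi\in\{0,1\}^k$ is not constant. There is an event $\mathcal E$ such that*
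$$P(\mathcal E)\ge c_k\max\{1,\tau\sqrt n\}^{-(k-2)},\qquad E[\|M\|_n^2\mid\mathcal E]\le C\eta .$$
*If $\tau=0$ or $k=2$, one can take $P(\mathcal E)=1$.*

*Proof.* Put $N=\eta n$, so that $m_i\in[N/2,2N]$. Write $B=B'+B''$, where $B'$ is the orthogonal projection of $B$ on the span of $\mathbf 1$ and $\chi$. Then $\chi\wedge B'$ is a multiple of $\mathbf 1\wedge\chi$, with coefficient at most $|B|$ in absolute value. Substituting $m=N\mathbf 1+(m-N\mathbf 1)$ in (6) and using (5), we obtain
$$\|M\|_n\le C\{n^{-1/2}(|A|+|B|)+n^{-1}|W|+\eta\tau|B''|\}.\tag{9}$$
The second moments of $|A|$, $|B|$ and $|W|$ are at most $CN$, $CN$ and $CN^2$. If $\tau=0$ or $k=2$, the last term of (9) vanishes and the lemma follows.

Otherwise, apply the Berry–Esseen theorem to $B_i$, whose summands are bounded and have variance bounded below. It gives an absolute constant $w_0\ge1$ with the following property. For every interval $I\subset[0,\sqrt N]$ of length $w\ge w_0$,
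$$P(B_i\in I)\ge\frac{cw}{\sqrt N},\qquad P(B_i\in I\mid\text{either half of sample }i)\le\frac{Cw}{\sqrt N}.\tag{10}$$
Here the halves are formed by index and differ in size by at most one.

Take $w=\min(w_0/\tau,\sqrt N)$ and $J=\lfloor\sqrt N/w\rfloor$ disjoint such intervals $I_1,\dots,I_J$. Let $\mathcal E_{gh}$ be the event that $B_i\in I_g$ whenever $\chi_i=0$ and $B_i\in I_h$ whenever $\chi_i=1$. These $J^2$ events are disjoint. Their union $\mathcal E$ satisfies
$$P(\mathcal E)\ge J^2(cw/\sqrt N)^k\ge c\,(w/\sqrt N)^{k-2}\ge c\max\{1,\tau\sqrt n\}^{-(k-2)} .$$

On $\mathcal E_{gh}$ we have $|B''|\le\sqrt k\,w$, so the last term of (9) is at most $C\eta$. Given $\mathcal E_{gh}$, the samples remain independent. By (10) and Bayes' formula, the conditional law of each half-sample is at most $C$ times its unconditional law.

Each of $A_i$ and $B_i$ is a sum of two terms, each depending on one half-sample. Each $W_{ij}$ is a sum of four terms, each depending on one half of sample $i$ and one half of sample $j$. The bounds $CN$, $CN$ and $CN^2$ therefore hold conditionally on $\mathcal E_{gh}$. By (9), $E[\|M\|_n^2\mid\mathcal E_{gh}]\le C\eta$ for all $g$ and $h$. ∎

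### E Proof of Theorem 1

The level follows from the exchangeability of $T,T_1^*,\dots,T^*_{\mathcal C}$ when $F=G$. Case (ii) follows from case (i), Proposition 1 and Appendix B. We prove (i).

*Step 1: Convergence of ranks.* Let Assumption 1 hold at $H$. Put $e=\sup_x|D(x;\hat H)-D(x;H)|$, and let $\hat L$ be the empirical distribution function of the values $D(X_a;H)$. Then
$$\hat L(D(x;H)-2e)\le R_{\hat H}(x)\le\hat L(D(x;H)+2e).$$
Since $\hat L$ converges uniformly to a uniformly continuous limit, $\sup_x|R_{\hat H}-R_H|\to0$ in probability.

*Step 2: The permuted statistic.* Let $H=(F+G)/2$. A permuted block contains exactly $a$ observations from the first sample with probability
$$\binom na\binom{3n}{2n-a}\Big/\binom{4n}{2n}\le C\binom na2^{-n}.$$
Its law is therefore at most $CH^{\otimes n}$. By Step 1, $e^*=\sup_x|\hat R_1^*-\hat R_2^*|\to0$ in probability.

Given the data and the first two permuted blocks, the other $2n$ points are halved at random. The conditional second moment of $T^*$ is then at most $4e^{*2}/(2n-1)$. Hence $\sqrt n\,T^*\to0$ in probability.

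*Step 3: The observed statistic.* Put $w=R_F-R_G$ and $\sigma^2=\mathrm{Var}_F\,w+\mathrm{Var}_G\,w$. If $w$ is constant $F$-almost everywhere, the constant is zero, because $R_F$ is uniform under $F$ and $0\le R_G\le1$. The same holds for $G$. So the hypothesis in (i) implies $\sigma>0$.

Given blocks 1 and 2, $T$ is a mean of $n$ independent, identically distributed variables in $[-2,2]$. By Step 1 their variance tends to $\sigma^2$ in probability. Lemma 1 gives $\limsup P(\sqrt n|T|\le s)\le s/\sigma$ for every $s>0$.

Together with Step 2, this shows that $P(|T^*|\ge|T|)\to0$. With probability tending to one, the $p$-value therefore equals $1/(\mathcal C+1)<\alpha$. ∎

### F Proof of Theorem 2

*Step 1: Level.* Let all $F_i=F$, and put $\ell_i=\int R_F\,d\hat F_i$. Then
$$Q_{ij}-\tfrac12-(\ell_j-\ell_i)=\{Q(\hat F_i,F)+Q(F,\hat F_i)-1\}+\int(\hat R_i-R_F)\,d(\hat F_j-F).$$
The first term on the right has mean absolute value at most $\Lambda/n$, by (c). Given block $i$, the second is centred with variance at most $\Lambda\|\hat R_i-R_F\|_\mu^2/n$. By (b), its mean absolute value is at most $C/n$.

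The terms $\ell_i$ cancel in (2). Thus $E|T_{ijl}|\le C/n$ and $E|Q_{ij}-\frac12|\le C/\sqrt n$. Markov's inequality gives level at most $C/t$.

*Step 2: Type II error.* We may assume $\sqrt n\,\delta\ge4t$, since otherwise the bound is trivial. Choose $i,j$ such that $w=R_{F_j}-R_{F_i}$ has $\|w\|_\mu=\delta$. Let $s$ be the standard deviation of $w$ under $\mu$, and put $\hat w=\hat R_j-\hat R_i$.

Suppose first that $s\ge\delta/(4\sqrt\Lambda)$. By (b), $\|\hat w-w\|_\mu\le s/2$ except with probability $C(\sqrt n\,\delta)^{-k}$. When this holds, (a) shows that $\hat w$ has standard deviation at least $\delta/(8\Lambda)$ under every $F_l$.

Given blocks $i$ and $j$, the $k-2$ statistics $T_{ijl}$ are independent, by (2). By Lemma 1, each lies in $[-t/n,t/n]$ with probability at most $Ct/(\sqrt n\,\delta)$. Multiplying these bounds proves the claim in this case.

Suppose instead that $s<\delta/(4\sqrt\Lambda)$. Then $|\int w\,d\mu|\ge3\delta/4$ and $|\int w\,d(F_j-\mu)|\le\sqrt\Lambda\,s\le\delta/4$. Hence
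$$|Q(F_i,F_j)-\tfrac12|=\Big|\int w\,dF_j\Big|\ge\delta/2 .$$
Acceptance now requires $|Q_{ij}-Q(F_i,F_j)|\ge\delta/4$. This difference equals
$$\int\hat R_i\,d(\hat F_j-F_j)+\int(\hat R_i-R_{F_i})\,dF_j .$$
By Hoeffding's inequality, (a) and (b), its $k$th absolute moment is at most $Cn^{-k/2}$. So acceptance has probability at most $C(\sqrt n\,\delta)^{-k}$. ∎

### G Proof of Theorem 3

*Step 1: Atoms with distinct depths.* We find a distribution $H_0=\sum_{s=1}^rp_s\delta_{z_s}$ with positive weights, not concentrated on a hyperplane, and a point $z_0$ such that
$$O(z_1;H_0)>\dots>O(z_r;H_0)>O(z_0;H_0).\tag{11}$$

For the Mahalanobis depth, take the vertices of a simplex with distinct weights, and let $z_0$ be the mean. Then $O(z_s;H_0)^2=(1-p_s)/p_s$, so (11) holds after relabelling.

For the $L^2$ and Oja depths, take the points $\pm e_1,\dots,\pm e_d$ and $z_0=0$. With equal weights, symmetry and convexity give
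$$O(e_1)=\tfrac12\{O(e_1)+O(-e_1)\}>O(0).$$
The inequality is strict because one summand of $O$ is not affine on $[-e_1,e_1]$. This summand is $|x-e_2|$ for the $L^2$ depth, and $\mathrm{vol}\,\mathrm{conv}(x,-e_2,e_2,\dots,e_d)$ for the Oja depth. The same inequality holds at every atom.

As a function of the weights, $O(z_s)$ is a homogeneous polynomial, of degree 1 or $d$ respectively. It involves every weight except $p_s$. These polynomials are distinct, so generic weights close to equal weights give (11) after relabelling.

*Step 2: Reduction to Mann–Whitney statistics.* Define the segments
$$J_s=\{z_0+\lambda(z_s-z_0):1\le\lambda\le1+\rho\}.$$
Call a distribution $H$ on $\bigcup_sJ_s$ *admissible* if $|H(J_s)-p_s|\le\rho$ for all $s$. For distributions on a fixed compact set, $O(x;H)$ is jointly continuous in $x$ and $H$, for $H$ in a weak neighbourhood of $H_0$. So for small $\rho$, (11) remains true with $H_0$ replaced by any admissible $H$ and each $z_s$, $s\ge1$, replaced by any point of $J_s$. By convexity, $O(\cdot;H)$ is then strictly increasing in $\lambda$ on each $J_s$.

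Let $\gamma:[0,1)\to\bigcup_sJ_s$ traverse $J_1,\dots,J_r$ in this order. On $J_s$ it moves towards $z_0$ at constant speed for time $p_s$. Then
$$u\mapsto D(\gamma(u);H)\quad\text{is strictly increasing for every admissible }H.\tag{12}$$

Fix $0<\eta\le\min(p_1,\frac12)$. Let $G_\tau$ be the image under $\gamma$ of the distribution with density
$$1+\tau\cos(2\pi u/\eta)\,\mathbf 1_{[0,\eta]}(u).$$
Every $G_\tau$ gives mass $p_s$ to $J_s$. The segment labels of all $kn$ observations are therefore independent with the same law. So each block, original or permuted, is admissible except with probability $Ce^{-cn}$. Unions of admissible blocks are admissible.

By (12), the rank function of an admissible distribution is its distribution function in the parameter $u$. This has three consequences.

- Each $G_\tau$ is tie-free, and Assumption 1 follows from Appendix B.
- Assumption 2 holds. Condition (a) is clear, and (b) follows from the Dvoretzky–Kiefer–Wolfowitz inequality. The quantity in (c) is zero for an admissible sample.
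- $\|R_{G_\tau}-R_{G_0}\|_\mu=b\tau$, with $b=\eta^{3/2}/(2\sqrt2\,\pi)$.

This proves (i).

When all blocks are admissible, (12) shows that every statistic in Definition 1 is a function of a Mann–Whitney matrix of the parameters $u$. The matrices of the permuted data are independent of the data and of each other, and have the null law. Since $\mathcal C\le e^{\sqrt n}$, the $Q$-test agrees, except with probability $Ce^{-cn}$, with a randomized test based only on the original matrix $M$. This holds under both hypotheses. The new test has level $\alpha'\le\alpha+Ce^{-cn}$.

*Step 3: The lower bound for $M$.* Let $m_i$ be the number of parameters of block $i$ in $[0,\eta]$. Under both hypotheses the $m_i$ are independent binomial $(n,\eta)$ variables. Call $m$ *typical* if $|m-\eta n\mathbf 1|\le\sqrt n$. By Chebyshev's inequality this fails with probability at most $k\eta$.

Given $m$,
$$M=M^0+M^1+n\,m\wedge\mathbf 1,$$
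where $M^0$ and $M^1$ are the Mann–Whitney matrices of the points in $[0,\eta]$ and in $(\eta,1)$. They are conditionally independent, and $M^1$ has the same conditional law under both hypotheses.

Let $g_m(x)$ be the acceptance probability given $m$ and $M^0=x$. It does not depend on the hypothesis. Any two possible values of $M^0$ differ by a matrix with even entries. For typical $m$, Lemma 2 applies to $M^1$ with $n'=(1-\eta)n$, and gives
$$|g_m(x)-g_m(x')|\le C\|x-x'\|_n^\theta .$$

Apply Lemma 3 to the points in $[0,\eta]$, rescaled to $[0,1]$. Write $E_0$ and $E_\tau$ for expectations under the null hypothesis and the alternative. The lemma gives
$$E_0[\|M^0\|_n^2\mid m]\le C\eta,\qquad E_\tau[\|M^0\|_n^2\mid m,\mathcal E]\le C\eta .$$
Couple these two conditional laws independently. By Jensen's inequality,
$$E_\tau[g_m(M^0)\mid m,\mathcal E]\ge E_0[g_m(M^0)\mid m]-C\eta^{\theta/2},$$
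where $C$ depends only on $k$.

Put $p_*=c_k\min\{1,(\tau\sqrt n)^{-(k-2)}\}$, with $c_2=1$. For typical $m$, the event $\mathcal E$ has conditional probability at least $p_*$. Since $g_m\ge0$, averaging over typical $m$ shows that the acceptance probability under the alternative is at least
$$p_*\,(1-\alpha'-k\eta-C\eta^{\theta/2}).$$

Choose $\eta$ so that $k\eta+C\eta^{\theta/2}\le\varepsilon/2$. Since $p_*\ge c_kn^{-(k-2)/2}$, the exponentially small errors from Step 2 total at most $p_*\varepsilon/2$ for $n\ge n_0$. This proves (ii). ∎

### H Proof of Remark 3

Here $R_{F_i}$ is the distribution function $F_i$. The test uses only ranks, so it is distribution-free. If some $Q(F_i,F_j)\ne\frac12$, the first rule in (3) is consistent. If $F_j-F_i$ has positive variance under $F_l$ for some distinct $i,j,l$, the second rule is consistent, by (2), Lemma 1 and the Glivenko–Cantelli theorem.

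In the remaining case, $F_j-F_i$ has mean zero and variance zero under $F_l$, for all distinct $i,j,l$. Put
$$a_1=F_2-F_3,\qquad a_2=F_3-F_1,\qquad a_3=F_1-F_2 .$$
Then $a_l\,dF_l=0$ for each $l$. The product rule gives $d(a_1a_2a_3)=0$, so $a_1a_2a_3\equiv0$.

Suppose that the open set where $F_1,F_2,F_3$ do not all agree has a component $I$. At each point of $I$ exactly one $a_l$ vanishes. By connectedness it is the same one throughout, say $a_1$. Then $F_2$ and $F_3$ are constant on $I$. So $a_3$ is nondecreasing on $I$ and tends to zero at both ends, which forces $a_3=0$ on $I$. This is a contradiction, and hence $F_1=F_2=F_3$. ∎
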